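# Exact Protein Folding On The Square Lattice: Linear Programs Of Size $2^{\Theta(\sqrt{n\log n})}$ And An ETH-Tight Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear programs have been used to bound the free energy of a protein on the 2D square lattice. We determine the cost of making such a bound exact. The smallest linear program describing the convex hull of all foldings of $n$ residues, in the usual assignment variables, has size $2^{\Theta(\sqrt{n\log n})}$. Our construction also finds an optimal folding in time $2^{O(\sqrt{n\log n})}$, improving on the previous $2^{O(\sqrt n\log n)}$. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. This holds already in the HP model, and already for deciding whether a string attains the parity bound on its number of contacts.

## 1 Introduction

We study exact methods for protein folding in Dill's Hydrophobic-Hydrophilic (HP) model [6]. A protein is a string $S\in\{0,1\}^n$ whose 1's stand for hydrophobic residues. A *folding* lays the string along a self-avoiding walk in the square lattice $\mathbb Z^2$. Two 1's form a *contact* if they are neighbors in the lattice and not in the string. Maximizing the number of contacts is NP-hard [4].

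Let $\mathcal O[S]$ and $\mathcal E[S]$ count the 1's in odd and in even positions. Every contact joins positions of opposite parity. So if $S$ begins and ends with 0, the number of contacts is at most

$$2\cdot\min\{\mathcal O[S],\mathcal E[S]\}.\tag{1}$$

Carr, Hart and Newman [3] used linear programming to improve on this parity bound, with the aim of solving the problem to optimality. Their variables $x_{iv}$ place element $i$ on lattice point $v$, and their variables $h_{(iv)(jw)}$ record contacts. They showed that their strengthened relaxations can still be off by a factor approaching 2, and they asked for tighter bounds.

We determine how large an exact formulation must be, and how long it takes to compute an exact bound.

**Theorem 1** *There is a linear program of size $2^{O(\sqrt{n\log n})}$, constructible in the same time, whose feasible region maps linearly onto the convex hull of the vectors $(x,h)$ of all foldings of $n$ elements on the square lattice. A folding that maximizes any given linear function of $(x,h)$, with coefficients of polynomial bit length, can be found in time $2^{O(\sqrt{n\log n})}$ and polynomial space.*

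**Theorem 2** *Every linear program whose feasible region maps affinely onto the convex hull of the vectors $x$ of these foldings has $2^{\Omega(\sqrt{n\log n})}$ inequalities.*

Theorem 2 is unconditional, but it concerns formulations that are exact for all costs on the $x$ variables. For the HP objective alone we use ETH, the hypothesis that 3-SAT has no algorithm subexponential in the number of variables [10].

**Theorem 3** *Assuming ETH, no algorithm decides in time $2^{o(\sqrt{n\log n})}$ whether a binary string of length $n$ that begins and ends with 0 has a folding on the square lattice attaining the bound (1).*

The exponent comes from a trade-off. A curve that cuts a folding in two must record about $\log n$ bits whenever it crosses the string, but only a constant number of bits for each step alongside the string. In a folding with $K$ parallel strands of length $n/K$, the two ways of cutting cost $K\log n$ and $n/K$ bits. These balance at $\sqrt{n\log n}$.

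To our knowledge, the best previous running time is the $2^{O(\sqrt n\log n)}$ of Fu and Wang [9], with the constant improved in [8]. These algorithms use straight separators. We follow Marx and Pilipczuk [14] in guessing a separator of a planar decomposition defined by the unknown solution. We turn the recursion into a linear program as in [13]. Theorem 2 uses the correlation polytope method of [7].

Theorem 3 starts from an observation of Aichholzer et al. [1], that the 1's of $(010)^{4k}$ must gather into $2\times2$ squares. We force $4\times4$ squares, which can be linked rigidly. We also use a running parity count, as in [15], and a separation argument related to the one in Section 4 of [3]. Rigid frames with movable parts appear in earlier hardness proofs such as [2, 5].

**Overview** In Section 2, we construct the exact linear program and the algorithm. In Section 3, we prove Theorem 2. In Section 4, we show that a binary string can simulate a rigid path with two-position joints, with only a constant factor increase in length. In Section 5, we use such a path to prove Theorem 3. The lemmas are proved in the Appendix.

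## 2 Exact Formulations

### 2.1 Notation

We place element 1 at the origin, so every folding lies in $V=\{-n,\dots,n\}^2$. In a folding, $x_{iv}$ is 1 if element $i$ occupies $v$ and 0 otherwise. For adjacent points $v,w$ and $|i-j|>1$, we set $h_{(iv)(jw)}=x_{iv}x_{jw}$. The number of contacts of any string is a linear function of $h$. Logarithms are to base 2, and $n$ is assumed to be large.

The *diagonal coordinates* of a point $(a,b)$ are $(\xi,\eta)=(a+b,\,b-a)$. A lattice step changes each of them by $\pm1$. Distances always refer to the original coordinates. Thus $\ell_1$ distance is $\max\{|\Delta\xi|,|\Delta\eta|\}$, and $\ell_\infty$ distance is $(|\Delta\xi|+|\Delta\eta|)/2$.

### 2.2 Tiles

A *tile* is a connected subset of $V$, together with a self-avoiding placement inside it of a possibly empty interval of elements. The next lemma divides both a folding and the empty space around it into few tiles, each described by $O(\log n)$ bits.

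**Lemma 1** *One can construct in polynomial time a family $\mathcal T$ of $n^{O(1)}$ tiles and a number $M=O(n/\log n)$ with the following property. For every folding, $V$ can be partitioned into at most $M$ tiles of $\mathcal T$ whose placements together form that folding.*

The adjacency graph of such a partition is planar. We use the theorem of Lipton and Tarjan [12]: a planar graph with at most $k$ vertices has a set of at most $3\sqrt k$ vertices whose removal leaves components with at most $2k/3$ vertices each.

### 2.3 An Exact Linear Program

We build a tree of *calls* and *branches*. A call $(\psi,\Omega,I,k)$ consists of the placement $\psi$ made so far, a region $\Omega\subseteq V$, a nonempty set $I$ of elements to be placed in $\Omega$, and a budget $k$. The root is $(\emptyset,V,\{1,\dots,n\},M)$. A call with $k=0$ has no branches. Any other call has one branch for each way of making the following choices.

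1. Choose at most $3\sqrt k$ disjoint tiles of $\mathcal T$ inside $\Omega$ that place disjoint subsets of $I$. The enlarged placement $\psi'$ must keep consecutive elements adjacent, and may put element 1 only at the origin.
2. Remove these tiles from $\Omega$. Assign each maximal interval of unplaced elements of $I$ to a component of the remaining region. The component must contain a lattice neighbor of $\psi'(i)$, where $i$ is the element just before the interval, or just after it if none precedes it. If the interval is the whole string, the component must contain the origin.

For each component $\Omega'$ that receives a nonempty set $I'$, the branch creates the call $(\psi',\Omega',I',\lfloor 2k/3\rfloor)$. A *solution* selects one branch of the root and, recursively, one branch of every call created by a selected branch. The linear program has a variable $y_\beta$ for each branch $\beta$.

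**LP\*:**

$$\begin{aligned}
\sum_{\beta\text{ a branch of the root}}y_\beta&=1,\\
\sum_{\beta'\text{ a branch of }C}y_{\beta'}&=y_\beta&&\text{for each call }C\text{ created by }\beta,\\
y_\beta&\ge0&&\text{for each branch }\beta.
\end{aligned}$$

**Proof of Theorem 1:** Every solution is a folding. Indeed, each element is placed once, the selected tiles are disjoint, and two consecutive elements stay in the same call until one of them is placed.

Conversely, take a folding and its partition from Lemma 1. We maintain that $\Omega$ is a union of at most $k$ tiles of this partition, and that $I$ is the set of elements lying in $\Omega$. Choosing a Lipton–Tarjan separator in step 1 preserves this. So every folding comes from a solution.

Elements placed below different calls of one branch lie in different components, and so are never adjacent. Let $a_\beta$ be the vector recording the positions chosen by $\beta$, and the adjacencies that these elements form with each other and with elements placed by ancestors of $\beta$. Then the vector $(x,h)$ of a solution is the sum of $a_\beta$ over its branches.

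Each solution gives a 0-1 point of LP\*. Given any feasible $y$, select a root branch $\beta$ with probability $y_\beta$. At each call created by a selected $\beta$, select $\beta'$ with probability $y_{\beta'}/y_\beta$. This gives a random solution that contains each $\beta$ with probability $y_\beta$. Hence $y\mapsto\sum_\beta y_\beta a_\beta$ maps LP\* onto the required convex hull.

The budgets decrease geometrically. So the tree has depth $O(\log n)$, and only $O(\sqrt M)$ tiles are chosen along any path from the root. Step 2 therefore handles $O(\sqrt M)$ intervals, with at most four choices each. A call with budget $k$ has $n^{O(\sqrt k)}2^{O(\sqrt M)}$ branches, each creating at most $n$ calls. Multiplying over the depths, the tree has size

$$n^{O(\sqrt M)}=2^{O(\sqrt{n\log n})}.$$

A depth-first traversal finds a best solution within this time and in polynomial space. □

## 3 A Lower Bound for Linear Programs

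The correlation polytope $\mathrm{CORR}(m)$ is the convex hull of the matrices $yy^{\top}$ with $y\in\{0,1\}^m$. Kaibel and Weltge [11] proved that every polyhedron mapping affinely onto it has at least $1.5^m$ facets. Passing to a face adds only equations to a linear program. So it suffices to find a face of the convex hull of foldings that maps linearly onto $\mathrm{CORR}(m)$, with $m=\Omega(\sqrt{n\log n})$.

**Proof of Theorem 2:** Let

$$b=\lfloor\tfrac14\log n\rfloor,\quad T=2^b,\quad K=\lfloor\sqrt{n/(6b)}\rfloor,\quad m=Kb,\quad D=2m+2+12T.$$

Then $m=\Theta(\sqrt{n\log n})$ and $(K+1)D\le n$. For $0\le r\le K$, let $p_r=1+rD$, and let *row* $r$ consist of the elements $p_r,\dots,p_r+4T+2m$. We use diagonal coordinates and call the region $0\le\xi\le2m$ the *strip*. Impose the following conditions.

- The coordinate $\xi$ increases at every step of an even row and decreases at every step of an odd row.
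- For some $t_r\in\{0,\dots,T-1\}$, element $p_r$ has $\xi=-4t_r$ if $r$ is even, and $\xi=2m+4t_r$ if $r$ is odd.
- Inside the strip, row $r$ uses only the points $(2c,2r)$ and $(2c-1,2r\pm1)$.

The first condition makes valid linear inequalities tight, and the other two set variables to zero. So they define a face.

Let $y_{r,c}$ indicate that row $r$ uses the point $(2c-1,2r+1)$, where $1\le c\le m$. This is a linear function of $x$, and self-avoidance gives $y_{r,c}\le y_{r+1,c}$. Pass to the face where all these inequalities are tight, and write $y_c$ for the common value.

Let $a\in\{0,1\}^m$ list the binary digits of $t_1,\dots,t_K$. Each $a_c$ is linear in $x$, since it is determined by the position of one element. The event "$t_r=t$ and $y_d=1$" says that one particular element occupies $(2d-1,2r+1)$. Hence every product $a_cy_d$ is also linear in $x$. Pass to the face where all the inequalities $a_c+y_c-2a_cy_c\ge0$ are tight. Its foldings have $a=y$, so the linear map $x\mapsto(a_cy_d)_{c,d}$ sends them to vertices of $\mathrm{CORR}(m)$.

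It remains to realize every $y$. Read $t_1,\dots,t_K$ from $y$, and put $t_0=0$. Let row $r$ zigzag between $\eta=2r$ and $\eta=2r+1$, except that it uses $(2c-1,2r-1)$ when $y_c=0$. Between leaving the strip in row $r$ and entering it in row $r+1$, the string must take $4e+2$ steps, where $e=3T+t_{r+1}-t_r$. Continue the zigzag for $2e$ steps, climb in two steps to $\eta=2r+2$, and return in $2e$ steps along the next zigzag. Since $2e>4T$, every row is monotone in $\xi$. After row $K$, continue its zigzag to the end of the string. This is a folding in the face. □

## 4 Strings That Follow a Skeleton

### 4.1 Skeletons

A *skeleton* is a directed path in the lattice $15\mathbb Z^2$ that turns by a right angle at every interior vertex. Each of these *corners* is labeled *plain*, *shifted* or *free*.

To obtain a *realization*, first declare each free corner to be plain or shifted. Keep the directions of all segments. At each shifted corner, lengthen the incoming segment by 8 and shorten the outgoing segment by 8. Finally, remove 8 units from the beginning of the first segment. Thus a segment has length

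$$7+8\cdot[\text{it starts at a plain corner}]+8\cdot[\text{it ends at a shifted corner}].\tag{2}$$

A realization is *valid* if it is a simple curve and its corners are at pairwise $\ell_1$ distance at least 6. It is *clear* if any two of its segments are at $\ell_\infty$ distance at least 10, with two exceptions: consecutive segments, and segments that have the same direction and a single segment between them.

Call a folding *perfect* if it attains (1).

**Lemma 2** *Given a skeleton with $N\ge1$ corners, one can construct in polynomial time a binary string $S$ of length $O(N)$, beginning and ending with 0, such that:*

*(a) if $S$ has a perfect folding, then the skeleton has a valid realization;*

*(b) if the skeleton has a clear realization, then $S$ has a perfect folding.*

### 4.2 The String

Define

$$W_3=111\,0^4\,111\,0^4\,111,\qquad W_5=111\,0^2\,111\,0^\alpha\,111\,0^\beta\,111\,0^2\,111.$$

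Here $(\alpha,\beta)$ is $(2,4)$ at a plain corner, $(4,2)$ at a shifted corner and $(4,4)$ at a free corner.

Number the vertices of the skeleton $0,\dots,N+1$. Let $(X_j,Y_j)$ be $(W_5,W_3)$ at a left turn, $(W_3,W_5)$ at a right turn, and $(111,W_3)$ at the two ends. Put

$$X=X_0\,0^3X_1\,0^3\cdots0^3X_{N+1},\qquad Y=Y_0\,0^3\,Y_1\,0^3\cdots0^3\,Y_{N+1},\qquad U=X\,0^4\,Y^{\rm rev}.$$

Obtain $Z$ from $U^{\rm rev}$ by replacing each $111$ with $1$, and each maximal run of two or four 0's with $0^8$. The string is

$$S=0\,U\,00\,Z\,0.$$

We call each $111$ in $U$ a *bead* and each 1 in $Z$ a *single*. A single has the same parity as the middle of its corresponding bead, so $\mathcal O[S]=\mathcal E[S]$. A folding is therefore perfect exactly when every 1 has two contacts. Equivalently, every lattice neighbor of a 1 holds either another 1 or a string neighbor of that 1.

Scan $U$ with a counter that starts at 0. Add one at each bead whose middle has the same parity as the middle of the first bead, and subtract one at each of the remaining beads. The *level* of a bead is the smaller of the counter's values before and after it. A run of three 0's preserves the parity, while a run of two or four reverses it. So the beads of level $j$ are exactly those of $X_j$ and $Y_j$.

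### 4.3 The Structure of Perfect Foldings

The following lemmas apply to any perfect folding of $S$.

**Lemma 3** *The connected components of the set of points holding 1's are $4\times4$ squares, each divided into four beads and four singles as in Figure 1. No point outside these squares is adjacent to two 1's.*

```
      0 0 0 0
    0 z a b z 0
    0 a a b b 0
    0 d d c c 0
    0 z d c z 0
      0 0 0 0
```

Figure 1: The letters a, b, c, d mark four beads, and each z is a single. Each 0 is a string neighbor of the 1 next to it.

We call these squares *blocks*. The two middle points on a side of a block are its *ports*. The string enters a bead through a port on one side and leaves through a port on an adjacent side. The singles all lie on the connected path $Z$, which $U$ cannot cross. This restricts which beads can share a block.

**Lemma 4** *Let $B$ be a block. Between two consecutive beads of $B$, the string $U$ leaves and re-enters $B$ through the same side. Its first entry and last exit use the remaining side. Any other block with a bead between two consecutive beads of $B$ has all its beads there. The four beads of $B$ have the same level.*

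The 0's attached to the singles also keep short connections between blocks from bending.

**Lemma 5** *Consider the runs of 0's attached to the two ports on one side of a block $B$, and suppose that both lead to beads.*

*(a) If one run has length 2 and leads to another block, then the other run has length 2.*

*(b) If both runs have the same length $\gamma\in\{3,4\}$ and end on one side of another block $B'$, then both are straight, and $B'$ is the translate of $B$ by $\gamma+4$ in their direction.*

## 5 A Lower Bound for the HP Objective

By the sparsification lemma [10] and the usual splitting of variables [16], ETH rules out a $2^{o(m)}$ algorithm for satisfiability of formulas with $m$ clauses, at most three literals per clause and at most three occurrences per variable. We encode such a formula in a skeleton with $O(m^2/\log m)$ corners.

The skeleton is a stack of rows inside a rigid frame. Every second row is a *key*, which slides horizontally to choose the values of about $\frac12\log m$ variables. Each clause has a column, and the stack fits under the frame in that column only if some key satisfies the clause.

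### 5.1 Groups and Columns

Let $b=\lfloor\frac12\log m\rfloor$ and $T=2^b$, with $m$ large. Divide the variables into groups $0,\dots,K-1$ of size $b$, adding unused variables if necessary. Then $K=O(m/\log m)$. We identify the assignments to a group with $0,\dots,T-1$.

There are $L=2m+4T$ columns, numbered from 0. Place the clauses in distinct columns among the middle $2m$, so that two clauses involving the same group are at least $2T$ columns apart. This can be done greedily. A clause shares a group with at most $9b$ others, so at most $m+36bT<2m$ columns are forbidden to it.

A column with a clause is *used*. The pair $(r,c)$ is a *probe* if the clause in column $c$ involves group $r$.

### 5.2 The Frame and the Rows

From now on, horizontal and vertical refer to $\xi$ and $\eta$. Each *cell* $(i,j)=[15i,15i+15]\times[15j,15j+15]$ has exactly one diagonal that is an edge of the skeleton lattice. Consider a walk through the cells that moves right only when $j$ is even, left only when $j$ is odd, up only when $i$ is even, and down only when $i$ is odd. Its diagonals form a path that turns at every vertex, and each straight *leg* of the walk gives a zigzag.

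Shifting a corner inside a horizontal leg moves the rest of the path up or down by 16. Inside a vertical leg, it moves the rest left or right by 16. Consecutive corners of a leg give opposite signs. All corners below are plain unless we say otherwise.

Let $q=960$, $Q=40q$ and $R=(T+1)Q$. Column $c$ is the interval $cQ\le\xi\le(c+1)Q$.

**Rows.** For $0\le k\le2K+1$, *row* $k$ runs through the cells with $j=27k+1$. Row $2r$ is *mask* $r$ and runs left. For $r<K$, row $2r+1$ is *key* $r$ and runs right. Row $2K+1$ is the *lid*. All masks and keys extend between the same two even indices $i_0<i_1$.

**Slides.** Each key contains two *slides*, one on either side of the interval $[-3R,LQ+3R]$. A slide consists of $TQ/32$ repetitions of the moves: up 10 cells, right 11, down 10, right 11. Two consecutive corners in the middle of each of its vertical legs are free. So the possible displacements of a slide are the horizontal shifts by multiples of 16 in $[-TQ,TQ]$. We choose $i_0$ and $i_1$ to leave between 20 and 22 cells beyond the slides.

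**Frame.** The walk goes up a left wall at $i=i_0-10$, along the lid, and down a right wall at $i=i_1+11$. It then goes left to $i_1$ and up to row 0. From there it traverses rows $0,1,\dots,2K$, moving up between consecutive rows. The walls extend below row 0 by more than the greatest possible length of the path from row 0 onward. One corner in the middle of the right wall is shifted.

We translate every realization so that mask 0 starts at its original position. A mask, the lid, or the part of a key between its slides is then the graph of a function

$$\eta=15(27k+1)+z(\xi-\theta_k)+16\,g_k(\xi).\tag{3}$$

Here $z(\xi)$ is the distance from $\xi$ to $30\mathbb Z$. The number $\theta_k$ is the horizontal displacement of the row, plus 15 for a mask. The *height* $g_k$ is a constant integer except on an interval of length 8 next to each shifted corner, where it changes by $\pm1$. A row is *flat* where its height is constant. Mask 0 starts at height 0.

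### 5.3 Masks and Keys

We give all positions before horizontal displacement. For a used column $c$ and $0\le r\le K$, let $w_{r,c}$ be $cQ+10q$ if $r$ is even and $cQ+30q$ if $r$ is odd. The *window* $J_{r,c}$ is the interval centered at $w_{r,c}$ whose length is $4q$ if $(r,c)$ is a probe and $12q$ otherwise.

**Masks.** In a used column $c$, mask $r$ is raised by 24 over $J_{r,c}$. If $r\ge1$, it is also lowered by 23 over $J_{r-1,c}$. These changes are relative to its *base height* in the column, and are made by shifted corners within distance $q$ of the windows. In masks $1,\dots,K$, two consecutive corners at each boundary between columns are free.

**The lid.** The lid has one shifted corner in the first column and one in the last, so that its height between them is $-1$.

**Keys.** On each key, divide $[0,LQ]$ into *pins* of length $q$. The first and third quarters of a pin are flat, and we call them its *foot* and *head*. In a *long* pin, a shifted corner in the second quarter makes the head one higher than the foot. In a *short* pin they have the same height. Four consecutive corners in the middle of the last quarter are free, which allows any change of height from $-2$ to $2$.

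For each probe $(r,c)$, and each assignment $t$ to group $r$ that satisfies the clause in column $c$, make short the eight pins of key $r$ in

$$[\,w_{r,c}+tQ-4q,\ w_{r,c}+tQ+4q\,].\tag{4}$$

All other pins are long. On one key, the centers of the intervals (4) are congruent modulo $Q$. So no nine consecutive pins are short.

**Lemma 6** *If the formula is satisfiable, then the skeleton has a clear realization.*

**Lemma 7** *If the skeleton has a valid realization, then the formula is satisfiable.*

**Proof of Theorem 3:** Each of the $O(K)$ rows has $O(m+T)=O(m)$ corners, and the walls need only $O(Km)$ corners. Lemma 2 therefore gives, in polynomial time, a string of length $n=O(m^2/\log m)$. By Lemmas 2, 6 and 7, it has a perfect folding if and only if the formula is satisfiable. Since $\sqrt{n\log n}=O(m)$, an algorithm with running time $2^{o(\sqrt{n\log n})}$ would contradict ETH. □

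## 6 Discussion

The approach proposed in [3] is to combine linear programming bounds with branch-and-bound. Under ETH, Theorem 3 applies to every such method, whatever its cuts and branching rule: its total worst-case time cannot be $2^{o(\sqrt{n\log n})}$. Theorem 1 attains this order of exponent, and it allows arbitrary pairwise contact energies. Our constants are large, and we make no claim about practical running times.

Both Lemma 1 and Lemma 4 depend on planarity. Our arguments do not determine the corresponding exponent for the 3D lattice.

## References

[1] O. Aichholzer, D. Bremner, E. D. Demaine, H. Meijer, V. Sacristán and M. Soss, "Long Proteins with Unique Optimal Foldings in the H-P Model", *Computational Geometry* (2003) Vol. 25.

[2] S. N. Bhatt and S. S. Cosmadakis, "The Complexity of Minimizing Wire Lengths in VLSI Layouts", *Information Processing Letters* (1987) Vol. 25.

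[3] R. Carr, W. E. Hart and A. Newman, "Bounding a Protein's Free Energy in Lattice Models via Linear Programming", manuscript (2004).

[4] P. Crescenzi, D. Goldman, C. Papadimitriou, A. Piccolboni and M. Yannakakis, "On the Complexity of Protein Folding", *Proceedings of RECOMB* (1998).

[5] E. D. Demaine, H. Ito, J. Lynch and R. Uehara, "Computational Complexity of Flattening Fixed-Angle Orthogonal Chains", arXiv:2212.12450.

[6] K. A. Dill, "Theory for the Folding and Stability of Globular Proteins", *Biochemistry* (1985) Vol. 24.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, "Linear vs. Semidefinite Extended Formulations: Exponential Separation and Strong Lower Bounds", *Proceedings of STOC* (2012).

[8] B. Fu, S. A. Oprisan and L. Xu, "Multi-directional Width-Bounded Geometric Separator and Protein Folding", *Proceedings of ISAAC* (2005).

[9] B. Fu and W. Wang, "Geometric Separators and Their Applications to Protein Folding in the HP-Model", *SIAM Journal on Computing* (2007) Vol. 37.

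[10] R. Impagliazzo, R. Paturi and F. Zane, "Which Problems Have Strongly Exponential Complexity?", *Journal of Computer and System Sciences* (2001) Vol. 63.

[11] V. Kaibel and S. Weltge, "A Short Proof that the Extension Complexity of the Correlation Polytope Grows Exponentially", *Discrete & Computational Geometry* (2015) Vol. 53.

[12] R. J. Lipton and R. E. Tarjan, "A Separator Theorem for Planar Graphs", *SIAM Journal on Applied Mathematics* (1979) Vol. 36.

[13] R. K. Martin, R. L. Rardin and B. A. Campbell, "Polyhedral Characterization of Discrete Dynamic Programming", *Operations Research* (1990) Vol. 38.

[14] D. Marx and M. Pilipczuk, "Optimal Parameterized Algorithms for Planar Facility Location Problems Using Voronoi Diagrams", arXiv:1504.05476.

[15] A. Newman, "A New Algorithm for Protein Folding in the HP Model", *Proceedings of SODA* (2002).

[16] C. A. Tovey, "A Simplified NP-Complete Satisfiability Problem", *Discrete Applied Mathematics* (1984) Vol. 8.

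## 7 Appendix

**Proof of Lemma 1:** We use the original coordinates. Let $\lambda=\lceil\log n\rceil$, and cut the folded string into $N=\lceil n/\lambda\rceil$ *pieces* of at most $\lambda$ consecutive elements. Call a point a *source* if it is occupied or lies in the top row of $V$. The top row is never occupied.

The *shadow* of a source consists of the source and the maximal run of unoccupied points of $V$ directly below it. The shadows partition $V$. If a shadow does not reach the bottom of $V$, the piece immediately below it is its *floor*.

Cut each piece, and also the top row, greedily into maximal consecutive *parts* whose shadows have at most 13 distinct floors. The shadows of a part form a connected set. We take this set, with the elements of the part, as a tile.

This tile is determined by its part and its floors, since each shadow stops just above the first point of a listed floor, or at the bottom. There are $O(n^24^\lambda)=n^{O(1)}$ lattice paths in $V$ with at most $\lambda$ points. There are $O(n^2)$ intervals of elements or of the top row. So we can let $\mathcal T$ consist of the tiles generated by all possible choices of these data.

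Suppose there are $M'$ parts. All but at most $N+1$ of them have exactly 13 floors. At least 12 of these floors differ from the part's own piece, so its tile is adjacent to at least 12 other tiles. The adjacency graph of the tiles is planar, which gives $12(M'-N-1)\le6M'$. Hence $M=2(N+1)$ suffices. □

**Proof of Lemma 3:** A point that is adjacent to two 1's and does not hold a 1 would be a string neighbor of both. This is impossible, because $S$ does not contain $101$.

In particular, if three points of a unit square hold 1's, so does the fourth. It follows that each component is a rectangle: a point of the component adjacent to a maximal rectangle inside it would allow a whole side of that rectangle to be extended. Both dimensions are at least 2, since every 1 has two contacts.

Let the rectangle have dimensions $(a+2)\times(b+2)$. Counting string neighbors that are 0's shows that its corners are singles, its other boundary points are ends of beads, and its interior points are middles of beads. The number of its beads therefore equals both $a+b$ and $ab$. So $a=b=0$ or $a=b=2$.

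Each component thus has four singles and either zero or four beads. The string has equally many singles and beads, so every component is $4\times4$. Each interior point has exactly two boundary neighbors, and these must be the ends of its bead. □

**Proof of Lemma 4:** Let $G$ be the subgraph of the lattice induced by the points of the prefix $0U$. We claim that no path in $G-B$ joins points in front of ports on different sides of $B$.

Otherwise, close the path to a cycle through the two ports and the central four points of $B$. This cycle meets the side containing the first port only at that port, and crosses it there. So it separates the two singles at the ends of that side. Both lie on the path $Z$, which is disjoint from $G$. This is a contradiction.

The claim shows that $U$ always re-enters $B$ through the side by which it left. It therefore visits the beads in cyclic order, and its first entry and last exit use the fourth side. Since consecutive middles are adjacent, their parities alternate.

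The twelve bead points of another block are connected in $G-B$. By the claim, they cannot join a stretch between consecutive beads of $B$ to another such stretch, or to the parts of $U$ before the first or after the last bead of $B$. So the beads in each such stretch make up whole blocks, and the stretch has no net effect on the counter. Consecutive beads of $B$ change the counter in opposite directions, and hence have the same level. □

**Proof of Lemma 5:** Choose lattice coordinates so that the ports are $(0,0)$ and $(0,1)$, with $B$ to their left. The points $(1,-1),\dots,(1,2)$ hold 0's that are string neighbors of points of $B$. A run that steps from one of these points to another must end at $B$ immediately. So if a run leads from a port to another block, its second 0 lies two steps directly in front of the port. The same holds at its other end.

(a) Suppose the run at $(0,0)$ has length 2 and leads to another block. It is then straight and ends at a port $(3,0)$ on a side facing $B$. So $(3,1)$ holds a 1, whose string neighbor is at $(2,1)$. The other run cannot use $(1,0)$, and $(1,2)$ would take it to a single. Hence it consists of $(1,1)$ and $(2,1)$.

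(b) The second 0's of the runs are at $(2,0)$ and $(2,1)$. If $\gamma=3$, these points are also two steps in front of the ports of $B'$, so those ports are $(4,0)$ and $(4,1)$. If $\gamma=4$, the third 0's are two steps in front of the ports of $B'$ and so are adjacent to each other. They form a unit square with the second 0's. They are therefore at $(3,0)$ and $(3,1)$, and the ports of $B'$ are $(5,0)$ and $(5,1)$. □

**Proof of Lemma 2(a):** By Lemma 4, levels $0$ and $N+1$ form one block each, and every other level forms two blocks.

Consider a left turn $j$. A right turn is symmetric. Write $x_1,\dots,x_5$ for the beads of $X_j$ and $y_1,y_2,y_3$ for those of $Y_j$. Their order along $U$ is $x_1,\dots,x_5,y_3,y_2,y_1$. By Lemma 4, one of the two blocks consists of four consecutive beads in this list. There are four cases.

1. The blocks are $\{x_1,x_2,x_3,x_4\}$ and $\{x_5,y_3,y_2,y_1\}$. The run entering $x_5$ has length 2 and comes from another block. The run leaving $y_1$ has length 3 and uses the same side. This contradicts Lemma 5(a).
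2. The blocks are $\{x_2,x_3,x_4,x_5\}$ and $\{x_1,y_3,y_2,y_1\}$. The runs leaving $x_1$ and entering $y_3$ give the same contradiction.
3. The blocks are $\{x_1,x_2,y_2,y_1\}$ and $\{x_3,x_4,x_5,y_3\}$. Runs of lengths $\alpha$ and 4 join a side of the first to a side of the second. Lemma 5(a) gives $\alpha=4$, so the corner is shifted or free.
4. The blocks are $\{x_1,x_2,x_3,y_1\}$ and $\{x_4,x_5,y_3,y_2\}$. In the same way $\beta=4$, so the corner is plain or free.

In cases 3 and 4, Lemma 5(b) puts the centers of the two blocks 8 apart. Two runs of length 3 join a side of the last block of each level to a side of the first block of the next level, so those centers are 7 apart.

The blocks thus form a chain, joined by straight *links* in which $X$ and $Y$ run in parallel. After a reflection, we may assume that $X$ is on the right throughout. The chain goes straight through a block with two beads of each strand. It turns left at a block with three beads of $X$, and right at a block with three beads of $Y$.

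In case 3 the straight block precedes the turn, and in case 4 it follows the turn. So the line through the centers has the prescribed turns and the lengths (2). It is a realization.

This line passes through centers of unit squares. The four vertices of each such square belong to the block or link being traversed, or to a block and a link where they meet. So no square is visited twice, and the line is simple. Finally, two blocks with centers at $\ell_1$ distance at most 5 would overlap, touch, or have a common neighboring point. Lemma 3 excludes all three, so the realization is valid. □

**Proof of Lemma 2(b):** Translate the clear realization by $(\frac12,\frac12)$. Place blocks along it as in case 3 at each shifted corner and as in case 4 at each plain corner, with one block at each end. Join consecutive blocks by straight runs of $X$ and $Y$. We let $Z$ follow $U$ backwards on the outside.

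In the coordinates of the proof of Lemma 5, the remaining runs are as follows.

- On a side without a link, $U$ returns through $(1,0),(1,1)$ or through $(1,0),(2,0),(2,1),(1,1)$. The corresponding run of $Z$ is
$$(1,-1),(2,-1),(3,-1),(3,0),(3,1),(3,2),(2,2),(1,2).$$
- Along a link with three 0's, the two runs of $Z$ are straight.
- Along a link with four 0's, one run of $Z$ makes the detour
$$(1,-1),(1,-2),(1,-3),(2,-3),(3,-3),(4,-3),(4,-2),(4,-1),$$
and the other is its mirror image.
- On the side where $U$ begins and ends, the four points in front hold the first and last 0 of $S$ and the two 0's between $U$ and $Z$.

Every neighbor of a 1 now holds a 1 or a string neighbor. It remains to check that no point is used twice.

Associate with each segment the links along it and the blocks centered on it, including the runs on their unlinked sides. All these points lie within $\ell_\infty$ distance $4.5$ of the segment. Different blocks and links of one segment project to disjoint intervals of its line. Since the realization is clear, only the two exceptional kinds of pairs remain.

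For consecutive segments, let their common block be $\{0,\dots,3\}^2$, with links to the west and north. Their other points could coincide only in $\{-3,-2,-1\}\times\{4,5,6\}$. This square is entered only by the detour of a four-0 link at the common block, and just one of the two links has four 0's.

For two equally directed segments with one segment between them, the blocks on the middle segment are covered by the previous case. All their other points lie on opposite sides of the line of the middle segment. □

**Proof of Lemma 6:** Let $t_0,\dots,t_{K-1}$ be a satisfying assignment. Use the first slide of key $r$ to displace it by $16-t_rQ$, and the second slide to cancel this displacement. No mask is then displaced horizontally, and the lid is displaced by $\pm16$. Since 30 divides $Q$, we have $\theta_{k+1}-\theta_k\equiv\pm1\pmod{30}$ for all $k$.

For each used column $c$, choose a group $\rho(c)$ whose assignment satisfies its clause. Put $\mu_{r,c}=-1$ if $c$ is used and $r>\rho(c)$, and put $\mu_{r,c}=0$ otherwise. Give mask $r$ base height $\mu_{r,c}$ in column $c$. Give the same height to the feet of key $r$ that now lie in column $c$. Outside the columns, give the feet and the ends of the rows height 0. The free corners allow all these changes, and we make each one monotonically.

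We claim that everywhere

$$g_k-g_{k+1}\le24.\tag{5}$$

Apart from the raised and lowered portions of the masks, all heights lie in $[-1,1]$. So only two situations need checking.

- Where mask $r$ is raised, its height is at most $\mu_{r,c}+24$. The row above has height at least $\mu_{r,c}$. This includes the lid, because $\mu_{K,c}=-1$.
- Where mask $r+1$ is lowered, its height is at least $\mu_{r+1,c}-23$. Key $r$ has height at most $\mu_{r+1,c}+1$ there. For $r\ne\rho(c)$ this holds because $\mu_{r,c}=\mu_{r+1,c}$. For $r=\rho(c)$ it holds because the displaced short pins (4) cover everything within $3q$ of $w_{r,c}$.

By (3) and (5), consecutive rows differ in $\eta$ by at least $405-1-16\cdot24=20$. Their graphs have slopes $\pm1$, so their $\ell_\infty$ distance is at least 10.

Each leg is a monotone staircase in the original coordinates. Two of its segments whose indices differ by 2 have the same direction. If the indices differ by more, the segments are at distance at least 15, because by (2) one of any two consecutive segments has length at least 15.

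Near a junction of two legs no corner is shifted. The path there is a simple path in a translate of $15\mathbb Z^2$, so nonconsecutive segments are at distance at least 15. The spacing of the walls, the slides and the ends of the rows separates every remaining pair by at least 20 in $\xi$ or in $\eta$. Hence the realization is clear. □

**Proof of Lemma 7:** Take a valid realization.

*The rows stay in the frame.* From mask 0 onward, the path cannot cross the walls or the lid, and it is too short to reach the lower ends of the walls. So it stays between the walls and below the lid. Every mask spans the cells from $i_0$ to $i_1$, so its horizontal displacement is at most 200 in absolute value. The displacement $s_r$ of key $r$ then satisfies $|s_r|\le TQ+200<R$.

*The rows are in order.* Every mask, and every key between its slides, is a graph over $[-2R,LQ+2R]$. At $\xi=-2R$, key $r$ has the same height $g$ as mask $r$, because the path between these two places contains no vertical shift. By (3), the key is above the mask there. Since they are disjoint, it is above the mask over the whole interval. The same argument at $\xi=LQ+2R$ puts key $r$ below mask $r+1$.

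*Inequality (5) holds wherever rows $k$ and $k+1$ are both flat on an interval of length 60 inside a used column.* Take a peak of the lower row in the middle half of the interval. The nearest peak of the upper row has a horizontal offset $\delta$ with $|\delta|\le15$, and vertical offset

$$\Delta=405+16(g_{k+1}-g_k).$$

The upper row passes above the lower peak, so $\Delta>|\delta|$. The $\ell_1$ distance between the two peaks is therefore $\Delta$, and validity gives $\Delta\ge6$. Since $\Delta\equiv5\pmod{16}$, we get $\Delta\ge21$, which is (5).

*Every clause is satisfied.* Let $t_r$ be an integer nearest to $-s_r/Q$, so that $|t_r|\le T$. Give group $r$ the assignment $t_r$ if $0\le t_r<T$, and any assignment otherwise.

Fix a used column $c$, and let $\mu_r$ be the base height of mask $r$ in it. We have $\mu_0=0$. Applying (5) to mask $K$ and the lid gives $\mu_K\le-1$. So $\mu_{r+1}<\mu_r$ for some $r$.

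Consider a pin of key $r$ that lies in $J_{r,c}$ at distance at least 200 from its ends. Below this pin, mask $r$ has height $\mu_r+24$. Above it, mask $r+1$ has height $\mu_{r+1}-23$. By (5), its foot has height at least $\mu_r$, and its head has height at most $\mu_{r+1}+1\le\mu_r$. So every such pin is short.

A window of length $12q$ contains at least ten consecutive such pins, which cannot all be short. Hence $(r,c)$ is a probe, and its window contains at least two such pins. Take one. It belongs to the interval (4) for some probe $(r,c')$ and some assignment $t$ that satisfies the clause in column $c'$. Comparing positions gives

$$|(c'-c+t)Q+s_r|\le6q<Q/2.$$

Thus $c'-c+t=t_r$, and $|c'-c|\le2T-1$. Distinct probes of one key are at least $2T$ columns apart, so $c'=c$ and $t=t_r$. The assignment to group $r$ therefore satisfies the clause in column $c$. □
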